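# Exact Limits of Monotone Neighbourhood Measures for the One-Class Problem on High-Dimensional Product Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well minimum volume sets can be estimated by thresholding a score that does not decrease when a point moves away from every sample point. Nearest neighbour distances, Parzen windows and the Gaussian One-Class SVM give such scores, however they are tuned. Each observation consists of $N\to\infty$ independent blocks with a fixed density, equal to a normal density times a factor whose logarithm has bounded first and second derivatives. For $n=e^{RN+o(N)}\to\infty$ observations, we find the limit of the smallest error of these scores, which may depend on the true density. The limit is zero exactly when $R$ reaches an explicit threshold, and the threshold is positive unless the density is spherical normal. We also find the limit for scores that are monotone in the sorted distances. Among these, the distance to the first nearest neighbour is optimal for normal data.

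## 1 Introduction

High density regions are often estimated by ranking points according to their distances to a sample. Muñoz and Moguerza [9] proposed the naive One-Class algorithm, which thresholds any *neighbourhood measure*, that is, any score that asymptotically preserves the order of the density. They argue that the choice of measure is asymptotically irrelevant. They also report almost no loss of accuracy on spherical normal data up to dimension 200. Guarantees in fixed dimension for nearest neighbour scores and for the One-Class SVM [10] can be found in [6,12].

In growing dimension, particular scores have been analysed. Nearest neighbour and kernel scores can reduce to the distance to the mean [1,7]. For exponentially large samples, Biroli and Mézard [2] describe the behaviour of kernel density estimates, and the small ball expansions surveyed by Dembo and Kontoyiannis [4] govern nearest neighbour distances. These results leave open what a better score could achieve. Here we optimize over all scores that are monotone in the distances, with arbitrary dependence on the sample.

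The target is a minimum volume set $S_\nu$ of probability $\nu\in(0,1)$ for a product density $f$ satisfying the conditions in Section 2. We obtain the exact limit of the optimal error at every finite exponential rate of the sample size. Within this model, the spherical normal density used in [9] is the only one for which a monotone score can succeed with a subexponential sample. The scores attaining our bounds may depend on $f$; their purpose is to show that the bounds cannot be raised.

Section 2 proves a general lower bound and solves the problem for monotone scores. Section 3 solves it for a smaller class that contains the measures used in [9]. Section 4 works out examples, and Section 5 gives the conclusions.

## 2 The Best Monotone Measure

Let $s_n=(y_1,\dots,y_n)$ be an iid sample from a density $f$ on $\mathbb R^d$, with law $P$. Write $d_1(x)\le\dots\le d_n(x)$ for the sorted Euclidean distances from $x$ to the sample.

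**Definition 1. Monotone Measures.** *A measurable function $M(x,s_n)$ is **monotone** if $M(x,s_n)\le M(x',s_n)$ whenever $|x-y_i|\le|x'-y_i|$ for all $i$. It is **rank-monotone** if the same inequality holds whenever $d_k(x)\le d_k(x')$ for all $k$.*

Every rank-monotone measure is monotone.

*Example 1.* The distances $d_k$ and their averages are rank-monotone. So is any decreasing function of $\sum_iK(|x-y_i|)$, with $K$ non-increasing. This covers the measures $M_1,M_2,M_3$ of [9], with any sample-dependent choice of their parameters.

*Example 2.* The function $-\sum_i\alpha_iK_i(|x-y_i|)$ is monotone if $\alpha_i\ge0$ and each $K_i$ is non-increasing. Both may depend on the sample. This covers the Gaussian One-Class SVM.

We measure the error at the best threshold,
$$\mathcal E(M)=E\,\inf_{\rho\in\mathbb R}P\big(\{x:M(x,s_n)\le\rho\}\,\Delta\,S_\nu\big).$$
Lower bounds for $\mathcal E$ therefore apply to every rule for choosing $\rho$, including that of the naive algorithm.

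**The model.** The following assumptions hold throughout. Fix a density $f_0=e^{-V}$ on $\mathbb R^q$ with mean zero, where
$$V(z)=\tfrac12z\cdot Az+W(z),$$
$A$ is positive definite, and $W\in C^2$ has bounded gradient and Hessian. This includes normal densities and their location mixtures with a compactly supported mixing law. Let $d=qN$ and $f(x)=\prod_{j=1}^Nf_0(x_j)$, where $x=(x_1,\dots,x_N)$. Limits are taken as $N\to\infty$, with
$$n\to\infty,\qquad (\log n)/N\to R\in[0,\infty).$$

Let $Z\sim f_0$, and let $X\sim f$ be independent of the sample. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{Corr}$ refer to $L^2(f_0)$. The space $H^1$ consists of the functions in $L^2(f_0)$ whose weak gradient is also in $L^2(f_0)$. By truncation and mollification, $C_c^\infty$ is dense in $H^1$. Positive constants $c,C$ do not depend on $N$. Put
$$T_\varphi(x)=N^{-1/2}\sum_j\big(\varphi(x_j)-E\varphi(Z)\big),\qquad \bar V=V-EV(Z).$$
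By the central limit theorem, $S_\nu$ differs from $\{T_V\le\Phi^{-1}(\nu)\|\bar V\|\}$ by a set of vanishing probability, where $\Phi$ is the standard normal distribution function.

For a standard normal pair $(G,G')$ with correlation $r\in[0,1]$, let $e_\nu(r)$ be the Bayes error for predicting the event $\{G'\le\Phi^{-1}(\nu)\}$ from $G$. This function is continuous, non-increasing, and zero only at $r=1$. For instance, $e_{1/2}(r)=\pi^{-1}\arccos r$. For $r>0$ the Bayes rule thresholds $G$. Hence, if $\operatorname{Corr}(\varphi,V)=r>0$ and $b_N$ is deterministic,
$$M(X,s_n)=b_N+\sqrt N\,\big(T_\varphi(X)+o_P(1)\big)\ \Longrightarrow\ \limsup\mathcal E(M)\le e_\nu(r).\tag{1}$$
A constant measure attains $e_\nu(0)$.

**Definition 2. Outward Fields.** *Let $\mathcal K\subset L^2(f_0;\mathbb R^q)$ be non-empty, closed, bounded and convex, with $0\notin\mathcal K$. A field $\xi\in C_c^\infty(\mathbb R^q;\mathbb R^q)$ is **outward** if $\inf_{g\in\mathcal K}\langle\xi,g\rangle>0$. We write $X^\xi$ for the point with blocks $X_j+\xi(X_j)/\sqrt N$, and set*
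$$r(\mathcal K)=\sup\big(\{0\}\cup\{\operatorname{Corr}(\varphi,V):\varphi\in H^1,\ \nabla\varphi\in\mathcal K\}\big).$$

The next proposition gives both of our lower bounds. If a small displacement raises the density without lowering the score, the score must make errors. Duality identifies the displacement that forces the most.

**Proposition 1. Displacement bound.** *Suppose that, for every outward $\xi$, $M(X^\xi,s_n)\ge M(X,s_n)$ with probability tending to one. Then*
$$\liminf\mathcal E(M)\ge e_\nu(r(\mathcal K)).$$
*Moreover, $r(\mathcal K)=1$ if and only if $t\nabla V\in\mathcal K$ for some $t>0$.*

*Proof.* Put $\delta\xi=\xi\cdot\nabla V-\operatorname{div}\xi$. Integration by parts gives $\langle\delta\xi,\varphi\rangle=\langle\xi,\nabla\varphi\rangle$ for $\varphi\in H^1$. In particular, $\delta\xi$ has mean zero.

*Step 1: one field.* Let $\xi$ be outward, put $a=\delta\xi$, and suppose $\langle a,V\rangle<0$. We show that
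$$\liminf\mathcal E(M)\ge e_\nu\Big(\sqrt{1-\operatorname{Corr}(a,V)^2}\Big).\tag{2}$$
Scale $\xi$ so that $\|a\|=1$. Write $\bar V=w-\beta a$, with $\beta>0$ and $w\perp a$. Fix $t>0$. Taylor's formula and the law of large numbers give
$$T_a(X^{t\xi})=T_a(X)+t+o_P(1),\qquad T_w(X^{t\xi})=T_w(X)+o_P(1).$$

For small $\epsilon$, the density of $Z+\epsilon\xi(Z)$ is positive, is $C^1$ in $(\epsilon,z)$, and equals $f_0$ outside a fixed compact set. This family is therefore differentiable in quadratic mean, with score $a$ at $\epsilon=0$. By Le Cam's expansion [11, Theorem 7.2], the likelihood ratio of the law of $X^{t\xi}$ to that of $X$ is
$$\exp\big(tT_a-t^2/2+o_P(1)\big).\tag{3}$$
These ratios and their limit in law have mean one, so they are uniformly integrable. In particular, events of vanishing probability for $(X,s_n)$ also have vanishing probability for $(X^{t\xi},s_n)$.

Choose a rational threshold, measurably in $s_n$, whose error is within $1/N$ of the infimum. Let $\Omega$ be the accepted set. Pass to a subsequence along which $\mathcal E(M)$ tends to its lower limit and
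$$(1_\Omega(X),T_a(X),T_w(X))\to(J,U,U')\quad\text{in law}.$$
Here $U,U'$ are independent centred normal variables, and $U$ is standard. Let $p(U,U')=E[J\mid U,U']$.

By hypothesis, $1_\Omega(X)\ge1_\Omega(X^{t\xi})$ with probability tending to one. Multiply by $h(T_a(X^{t\xi}),T_w(X^{t\xi}))$, where $h\ge0$ is bounded and continuous, and take expectations. Using (3) on the right, we obtain in the limit
$$E[p(U,U')h(U+t,U')]\ge E[p(U,U')h(U,U')e^{tU-t^2/2}]=E[p(U+t,U')h(U+t,U')].$$
Thus $p(U,U')\ge p(U+t,U')$ almost surely, for every $t>0$. By Fubini's theorem, $p$ is essentially non-increasing in its first argument.

The limiting indicator of $S_\nu$ is $B=1\{U'-\beta U\le\Phi^{-1}(\nu)\|\bar V\|\}$, which is non-decreasing in $U$. Chebyshev's association inequality gives $\operatorname{Cov}(J,B\mid U')\le0$. With $\bar p=E[J\mid U']$ and $\eta=E[B\mid U']$, it follows that
$$\Pr(J\ne B\mid U')\ge\bar p(1-\eta)+(1-\bar p)\eta\ge\min(\eta,1-\eta).$$
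The expectation of the last term is $e_\nu(\|w\|/\|\bar V\|)$. This proves (2).

*Step 2: the best field.* The set
$$O=\{\xi\in L^2:\inf_{g\in\mathcal K}\langle\xi,g\rangle>0\}$$
is an open convex cone, and it is non-empty by separation. Outward fields are dense in $O$. The closure of $O$ is the dual cone of $\mathcal K$.

Let $\mathcal C$ be the $L^2$ closure of $\{\delta\xi:\xi\text{ outward}\}$. Let $a$ now be the projection of $-\bar V$ onto this convex cone, and put $\varphi=\bar V+a$. Then $\varphi\perp a$, and $\langle\varphi,a'\rangle\ge0$ for all $a'\in\mathcal C$. If $a\ne0$, then $\langle a,V\rangle=-\|a\|^2<0$. Approximating $a$ in (2) gives
$$\liminf\mathcal E(M)\ge e_\nu(\|\varphi\|/\|\bar V\|).$$
This also holds, trivially, if $a=0$.

The linear functional $\xi\mapsto\langle\varphi,\delta\xi\rangle$ on $C_c^\infty$ is non-negative on a non-empty set that is open for the $L^2$ norm. It is therefore bounded, which means that $\varphi\in H^1$. By density, $\langle\xi,\nabla\varphi\rangle\ge0$ on the dual cone of $\mathcal K$. The cone $\{tg:t\ge0,\ g\in\mathcal K\}$ is closed, since $\mathcal K$ is closed, bounded and away from zero. By the bipolar theorem it contains $\nabla\varphi$.

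So either $\varphi=0$, or a positive multiple of $\varphi$ is admissible in the definition of $r(\mathcal K)$ and has correlation $\|\varphi\|/\|\bar V\|$ with $V$. Conversely, every centred admissible $\varphi'$ satisfies $\langle\varphi',a\rangle\ge0$, whence $\langle\varphi',\bar V\rangle\le\|\varphi'\|\|\varphi\|$. Thus $r(\mathcal K)=\|\varphi\|/\|\bar V\|$, and the supremum is attained when positive. Both claims follow. □

To apply the proposition we need some facts on tilted laws. Consider the density proportional to $\exp(u\cdot y-\frac12y\cdot By-W(y))$, where $u\in\mathbb R^q$ and $B$ ranges over a compact set of positive definite matrices. After translation by $-B^{-1}u$, it lies between $c\,e^{-y\cdot By/2-C|y|}$ and $C\,e^{-y\cdot By/2+C|y|}$. Hence, uniformly in $u$ and $B$:

**(T)** Its mean is $B^{-1}u+O(1)$, its central moments of each order are bounded, and its covariance is at least $c\,\mathrm{Id}$.

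Let $\Lambda(u)=\log Ee^{u\cdot Z}$, with Legendre transform $\Lambda^*$. By (T), both functions have Hessians between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$. Both vanish at the origin, together with their gradients.

The next lemma is a version of the description of random convex hulls by $\Lambda^*$ due to Dyer, Füredi and McDiarmid [5].

**Lemma 1.** *Let $0<R'<R$. With probability tending to one, the convex hull of $s_n$ contains*
$$\Gamma=\Big\{p\in\mathbb R^d:\sum_j\Lambda^*(p_j)\le R'N\Big\}.$$

*Proof.* Let $\Pi$ be a closed half-space containing some $p\in\Gamma$. Tilt block $j$ of $P$ by $u_j=\nabla\Lambda^*(p_j)$. The resulting product law $Q$ has mean $p$.

For $Y\sim Q$ and a unit vector $v$, the centred variable $v\cdot(Y-p)$ has variance at least $c$ and fourth moment at most $C$, by (T). It is therefore non-negative with probability bounded below. Hence $Q(\Pi)\ge c$. Also,
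$$\log\frac{dQ}{dP}(Y)=\sum_j\Lambda^*(p_j)+\sum_ju_j\cdot(Y_j-p_j).$$
Under $Q$, the last sum is centred and has variance at most $C|p|^2=O(N)$. By Chebyshev's inequality,
$$P(\Pi)\ge\epsilon_N:=c\,e^{-R'N-C\sqrt N},$$
uniformly in $p$ and $\Pi$.

Half-spaces have VC dimension $d+1$. By the $\epsilon$-net theorem [3], for $n\ge8/\epsilon_N$, the probability that the sample misses some half-space of probability at least $\epsilon_N$ is at most $2(2en)^{d+1}2^{-n\epsilon_N/2}$. This tends to zero, because $n\epsilon_N$ grows exponentially in $N$. Finally, any point outside the hull lies in a closed half-space missed by the sample. □

Define
$$\mathcal K_R=\{z\mapsto z-b(z):\ b\in L^2,\ E\Lambda^*(b(Z))\le R\},\qquad R^*=\min_{t\ge0}E\Lambda^*\big(Z-t\nabla V(Z)\big).$$
The function being minimized is coercive, and its derivative at $t=0$ is $-E\operatorname{tr}\nabla^2\Lambda^*(Z)<0$. So the minimum is attained at some $t^*>0$, and $R^*<E\Lambda^*(Z)$. It follows that $\mathcal K_R$ meets the conditions of Definition 2 when $R\le R^*$.

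For $R>0$, the following construction will match the lower bound.

> **Convex Hull Measure**
>
> (1) Choose $\psi\in C_c^\infty$ and numbers with $E\Lambda^*(\nabla\psi(Z))<R''<R'<R$. Put $H(x)=\sum_j\psi(x_j)$.
>
> (2) Let $\mathcal G$ be the set of $x$ with $\sum_j\Lambda^*(\nabla\psi(x_j))\le R''N$ and $|H(x)-EH(X)|\le N^{2/3}$.
>
> (3) With $\sigma(v)=\max_{p\in\Gamma}p\cdot v$, put $\tilde H(x)=\inf_{x'\in\mathcal G}\{H(x')+\sigma(x-x')\}$.
>
> (4) Set $M(x,s_n)=\frac12|x|^2-\tilde H(x)$ if the hull of $s_n$ contains $\Gamma$, and $M=0$ otherwise.

The third step is McShane's extension formula [8].

**Theorem 1.** *Let the infimum be taken over all monotone measures. Then*
$$\lim_{N\to\infty}\inf_M\mathcal E(M)=\begin{cases}e_\nu(r(\mathcal K_R))>0,&R<R^*,\\ 0,&R\ge R^*.\end{cases}$$
*Furthermore, $R^*=0$ if and only if $f_0$ is spherical normal.*

*Proof.* The last statement holds because $R^*=0$ means that $t^*\nabla V(z)=z$ for all $z$.

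*Lower bound.* Let $R<R^*$, and let $\xi$ be outward for $\mathcal K_R$. There is $u>0$ such that
$$E\big[u\,\xi(Z)\cdot Z-\Lambda(u\xi(Z))\big]>R.\tag{4}$$
If $R=0$, any small $u$ works, since $E[\xi(Z)\cdot Z]>0$. If $R>0$, choose $u$ by continuity so that $b=\nabla\Lambda(u\xi)$ has $E\Lambda^*(b)=R$. Then
$$R+E\Lambda(u\xi)=u\langle\xi,b\rangle<uE[\xi(Z)\cdot Z],$$
which is (4).

Let $v$ be the vector with blocks $\xi(X_j)$. Markov's inequality gives
$$\Pr\big(\exists i:\ v\cdot y_i\ge v\cdot X\mid X\big)\le n\exp\sum_j\big[\Lambda(u\xi(X_j))-u\xi(X_j)\cdot X_j\big].$$
By (4) and the law of large numbers, this tends to zero in probability. Outside this event,
$$|X^\xi-y_i|^2-|X-y_i|^2\ge2N^{-1/2}\,v\cdot(X-y_i)>0\quad\text{for all }i.$$
So Proposition 1 applies to every sequence of monotone measures. Since $R<R^*$, no positive multiple of $\nabla V$ lies in $\mathcal K_R$, and therefore $r(\mathcal K_R)<1$.

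*Upper bound.* Take $\varphi\in H^1$ with $\nabla\varphi\in\mathcal K_R$ and $\operatorname{Corr}(\varphi,V)>0$. When $R\ge R^*$, take $\varphi=t^*V$. It suffices to approach the error $e_\nu(\operatorname{Corr}(\varphi,V))$. If there is no such $\varphi$, a constant measure attains the bound.

If $R=0$, then $\varphi=|z|^2/2$ up to a constant. Let $\bar y$ be the sample mean. The measure $\frac12|x|^2-x\cdot\bar y$ is monotone, being half the mean squared distance minus a term free of $x$. As $X\cdot\bar y=O_P(\sqrt{N/n})$, (1) applies.

Let $R>0$. Multiply $|z|^2/2-\varphi$ by a factor slightly smaller than one, and approximate the result in $H^1$ by $\psi\in C_c^\infty$. By convexity and continuity, we can arrange that $E\Lambda^*(\nabla\psi)<R$, with $|z|^2/2-\psi$ arbitrarily close to $\varphi$ in $L^2$. Let $M$ be the convex hull measure for this $\psi$. The set $\mathcal G$ has probability tending to one.

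First, $M$ is monotone. Suppose that the hull contains $\Gamma$ and that $|x-y_i|\le|x'-y_i|$ for all $i$. Then
$$\tfrac12|x'|^2-\tfrac12|x|^2\ge\max_iy_i\cdot(x'-x)\ge\sigma(x'-x)\ge\tilde H(x')-\tilde H(x),$$
where the last step uses the subadditivity of $\sigma$.

Second, $\tilde H=H$ on $\mathcal G$ for large $N$. It is enough to write $H(x)-H(x')=p\cdot(x-x')$ with $p\in\Gamma$, for any $x,x'\in\mathcal G$.

- If $|x-x'|\le N^{1/4}$, the mean value theorem gives $p=\nabla H(x'')$ with $x''$ on the segment. Since $\Lambda^*\circ\nabla\psi$ is Lipschitz, $\sum_j\Lambda^*(p_j)\le R''N+CN^{3/4}\le R'N$.
- Otherwise take $p=(H(x)-H(x'))(x-x')/|x-x'|^2$. Then $|p|\le2N^{5/12}$, so $\sum_j\Lambda^*(p_j)\le CN^{5/6}\le R'N$.

By Lemma 1, $M(X,s_n)=\sum_j(|X_j|^2/2-\psi(X_j))$ with probability tending to one. Now (1) and the continuity of $e_\nu$ complete the proof. □

*Remark 1.* For $R=0$, the optimal correlation is the positive part of $\operatorname{Corr}(|Z|^2,V(Z))$. So with a subexponential sample, no monotone measure is asymptotically better than thresholding the distance to the mean.

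## 3 Nearest Neighbour Formulation of the Bound

A rank-monotone measure cannot tell which sample point produced each distance. We now determine the cost of this restriction. Let $\lambda$ be the smallest eigenvalue of $A$.

**Definition 3. Tilted Distances.** *For $\theta>-\lambda$, let $P_{\theta,z}$ be the law with density proportional to $e^{-\theta|z-y|^2/2}f_0(y)$. The **tilted distance** and its **rate** are*
$$L_\theta(z)=-\frac1\theta\log Ee^{-\theta|z-Z|^2/2},\qquad I(\theta)=E\,\mathrm{KL}(P_{\theta,Z}\,\|\,f_0),$$
*with $L_0(z)=E|z-Z|^2/2$.*

For $\theta>0$, $L_\theta$ orders points as the density $f_0$ smoothed by normal noise of variance $1/\theta$ does, with larger values at sparser points.

The $\theta$-derivatives of $\theta L_\theta(z)$ are, up to sign, the cumulants of $|z-Y|^2/2$ for $Y\sim P_{\theta,z}$. By (T), $L_\theta(z)$ and its $\theta$-derivatives are thus polynomially bounded in $z$, locally uniformly in $\theta$. Let $v(\theta)>0$ be the second of these cumulants, averaged over $z\sim f_0$. Direct differentiation gives
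$$I(\theta)=-\theta^2E\,\partial_\theta L_\theta(Z),\qquad I'(\theta)=\theta v(\theta).$$

The rate tends to infinity at both ends of $(-\lambda,\infty)$. Indeed, as $\theta\to\infty$, $P_{\theta,z}$ tends to a point mass. As $\theta\downarrow-\lambda$, the normalizing integral diverges whenever $z$ has a large enough component along an eigenvector for $\lambda$, and $P_{\theta,z}$ then escapes every compact set. In both cases the relative entropy diverges, and Fatou's lemma applies. Hence $\Theta_R=\{\theta:I(\theta)\le R\}$ is a compact interval containing zero.

The gradient $\nabla L_\theta(z)$ equals $z$ minus the mean of $P_{\theta,z}$. Integrating by parts under $P_{\theta,z}$, we get
$$\nabla L_\theta(z)=(A+\theta\,\mathrm{Id})^{-1}\Big(Az+\int\nabla W\,dP_{\theta,z}\Big).\tag{5}$$
This field depends continuously on $\theta$ in $L^2$. It is a positive definite linear map plus a bounded term. Therefore
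$$\mathcal N_R=\Big\{\int\nabla L_\theta\,d\mu(\theta):\ \mu\text{ a probability measure on }\Theta_R\Big\}$$
is compact and convex, and does not contain zero.

Expansions of small ball probabilities in terms of $L_\theta$ are known from lossy source coding [4]. We need a form that is uniform over all $n$ neighbours.

**Lemma 2.** *Let $g_k=\Phi^{-1}(k/(n+1))$. Define $\theta_k$ by $NI(\theta_k)=g_k^2/2$, with sign opposite to that of $g_k$. There are deterministic numbers $b_k$ such that*
$$\max_{1\le k\le n}\Big|\tfrac12d_k(X)^2-b_k-\sum_jL_{\theta_k}(X_j)\Big|=o_P(\sqrt N).$$
*The set $\{\theta_1,\dots,\theta_n\}$ converges to $\Theta_R$ in the Hausdorff distance.*

*Proof.* The last claim holds because $g_1^2=g_n^2\sim2\log n$ and the gaps $g_{k+1}-g_k$ are bounded. Fix a compact interval $\Theta\subset(-\lambda,\infty)$ containing all the $\theta_k$.

Call $x$ *typical* if $\sum_j|x_j|^3\le C_0N$ and $\sup_{\theta\in\Theta}|T_{\partial^i_\theta L_\theta}(x)|\le C_0$ for $i=1,2$. Each supremum is at most the absolute value at zero plus the integral of the absolute $\theta$-derivative, so it has bounded expectation. Thus $X$ is typical with probability arbitrarily close to one when $C_0$ is large.

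Fix a typical $x$. Let $F$ be the distribution function of $D=|x-Y|^2/2$, where $Y\sim f$. Put
$$b_k=N\theta_k\,E\,\partial_\theta L_\theta(Z)\big|_{\theta=\theta_k},\qquad m_k=b_k+\sum_jL_{\theta_k}(x_j).$$
We claim that, for each $\epsilon>0$, there is $\eta>0$ such that
$$F(m_k-\epsilon\sqrt N)\le\Phi(g_k-\eta),\qquad F(m_k+\epsilon\sqrt N)\ge\Phi(g_k+\eta)\tag{6}$$
for all large $N$, all typical $x$ and all $k$.

Since $I(\theta)\le C\theta^2$ on $\Theta$, we have $|\theta_k|\sqrt N\ge c_0|g_k|$ for some $c_0>0$. Take $\eta<\epsilon\min(c_0/2,v(0)^{-1/2})$. It suffices to verify (6) along sequences of pairs $(x,k)$ for which $g_k$ has a limit in $[-\infty,\infty]$.

Suppose that the limit $g$ is finite. Then $\theta_k\sqrt N\to-g/\sqrt{v(0)}$. Since $E\,\partial_\theta L_\theta(Z)=-v(0)/2$ at $\theta=0$,
$$m_k=\sum_jL_0(x_j)+g\sqrt{Nv(0)}+o(\sqrt N).$$
The variable $D$ has mean $\sum_jL_0(x_j)$ and variance $Nv(0)+O(\sqrt N)$. The third absolute central moments of its independent summands add up to $O(N)$. So (6) follows from the central limit theorem.

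Suppose that $|g_k|\to\infty$, and let $Q=\bigotimes_jP_{\theta_k,x_j}$. As $\theta_kb_k=-g_k^2/2$,
$$dP/dQ=\exp\big(\theta_k(D-m_k)-g_k^2/2\big).$$
Under $Q$, the variable $D$ has mean $m_k+O(\sqrt N)$ and variance $Nv(\theta_k)+O(\sqrt N)$. By (T), the third absolute central moments again add up to $O(N)$. By the Berry–Esseen theorem, $(D-m_k)/\sqrt N$ falls in each of $(\epsilon/2,\epsilon)$ and $(-\epsilon,-\epsilon/2)$ with $Q$-probability bounded below.

If $g_k\to-\infty$, then $\theta_k>0$, and so
$$F(m_k-\epsilon\sqrt N)\le e^{-g_k^2/2-c_0\epsilon|g_k|},\qquad F(m_k+\epsilon\sqrt N)\ge c\,e^{-g_k^2/2+c_0\epsilon|g_k|/2}.$$
This gives (6), because $\log\Phi(g_k\pm\eta)=-g_k^2/2\pm\eta|g_k|+O(\log|g_k|)$. If $g_k\to+\infty$, the same two bounds hold for $1-F(m_k+\epsilon\sqrt N)$ and $1-F(m_k-\epsilon\sqrt N)$, respectively. This proves the claim.

Finally, the variables $U_{(k)}=F(d_k(x)^2/2)$ are uniform order statistics. Represent them as normalized partial sums of exponential variables. The strong law shows that $(n+1)U_{(k)}/k$ and $(n+1)(1-U_{(k)})/(n+1-k)$ are bounded away from zero and infinity in probability, uniformly in $k$. Also, $\Phi^{-1}(Cu)-\Phi^{-1}(u)\to0$ as $u\to0$. These facts control both tails, and the Glivenko–Cantelli theorem controls the central ranks. Hence
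$$\max_k|\Phi^{-1}(U_{(k)})-g_k|\to0\quad\text{in probability}.$$
When this maximum is below $\eta$, (6) gives $|d_k(x)^2/2-m_k|\le\epsilon\sqrt N$ for all $k$. □

**Theorem 2.** *Let the infimum be taken over all rank-monotone measures. Then*
$$\lim_{N\to\infty}\inf_M\mathcal E(M)=e_\nu(r(\mathcal N_R)).$$
*For every $\epsilon>0$, a non-negative combination of a bounded number of the $d_k^2$ comes asymptotically within $\epsilon$ of this limit.*

*Proof.* Let $\xi$ be outward for $\mathcal N_R$. By the observation after (3), Lemma 2 also holds with $X^\xi$ in place of $X$. The field $\xi$ has compact support, and $\nabla L_\theta(z)$ is jointly continuous. Taylor's formula and the uniform law of large numbers therefore give
$$\tfrac12d_k(X^\xi)^2-\tfrac12d_k(X)^2=\sqrt N\,\big(\langle\xi,\nabla L_{\theta_k}\rangle+o_P(1)\big),$$
uniformly in $k$. The inner product is bounded below by a positive constant on a neighbourhood of $\Theta_R$. So all $n$ sorted distances increase with probability tending to one, and Proposition 1 gives the lower bound.

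For each $\theta\in\Theta_R$, choose $k=k_N$ with $\theta_k\to\theta$. Then $L_{\theta_k}\to L_\theta$ in $L^2$, so $d_k^2/2$ has the expansion in (1) with $\varphi=L_\theta$. Taking finite convex combinations gives that expansion for any finite mixture of the $L_\theta$. Every $\varphi$ with $\nabla\varphi\in\mathcal N_R$ is, up to a constant, an $L^2$ limit of such mixtures. The upper bound follows from (1), or from $M=0$ if $r(\mathcal N_R)=0$. □

## 4 Examples

We now evaluate the two limits for normal data, and then ask whether the rank-monotone limit can vanish for other densities.

### 4.1 Normal Data

**Corollary 1.** *Let $f_0$ be normal, with covariance eigenvalues $\tau_1,\dots,\tau_q$. Then*
$$R^*=\frac12\left(q-\frac{(\sum_l\tau_l^{-1})^2}{\sum_l\tau_l^{-2}}\right).$$
*For every finite $R$, the distance $d_1$ is asymptotically optimal among rank-monotone measures. Its error tends to $e_\nu(r)$, where*
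$$r=\frac{\sum_lu_l}{\sqrt{q\sum_lu_l^2}},\qquad u_l=\frac{\tau_l}{1+\theta_+\tau_l},$$
*and $\theta_+\ge0$ solves*
$$\frac12\sum_l\left[\log(1+\theta_+\tau_l)-\frac{\theta_+\tau_l}{(1+\theta_+\tau_l)^2}\right]=R.$$

*Proof.* Work in an eigenbasis. We have $E\Lambda^*(Z-t\nabla V)=\frac12\sum_l(1-t/\tau_l)^2$, and minimizing over $t$ gives $R^*$. Also,
$$L_\theta(z)=\sum_l\left[\frac{z_l^2}{2(1+\theta\tau_l)}+\frac{\log(1+\theta\tau_l)}{2\theta}\right].$$
Differentiating shows that the equation for $\theta_+$ is $I(\theta_+)=R$. Thus $\theta_+=\max\Theta_R$.

The variables $Z_l^2/\tau_l$ are iid. We may therefore represent $L_\theta$ by the vector $u^\theta=(\tau_l/(1+\theta\tau_l))_l$ and $V$ by $\mathbf 1=(1,\dots,1)$, and correlations become cosines. Write $\mathbf 1=\gamma u+w$, with $u=u^{\theta_+}$, $\gamma>0$ and $w\perp u$. The entry $w_l$ decreases with $\tau_l$. For $\theta\le\theta_+$, the ratio $u_l^\theta/u_l$ is non-decreasing in $\tau_l$.

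Chebyshev's association inequality, with weights $u_l$, gives $w\cdot u^\theta\le0$. Every mixture $u'$ of these vectors thus satisfies $\mathbf 1\cdot u'\le\gamma|u||u'|$, with equality for $u'=u$. Since $\theta_1\to\theta_+$, Lemma 2, (1) and Theorem 2 finish the proof. □

**The Spherical Case.** If the $\tau_l$ are equal, each $L_\theta$ is an increasing affine function of $V$. By Lemma 2, every sequence of measures $d_{k_N}$ has vanishing error, however slowly $n$ grows. This accounts for the behaviour of $M_1$ in the high-dimensional experiment of [9].

**Rescaling Half of the Coordinates.** Multiply half of the coordinates in that experiment by two, so that $q=2$ and $(\tau_1,\tau_2)=(1,4)$. Then $R^*=9/34$. For $\nu=1/2$, the formulas above give the following limiting errors.

| Sample size | Best monotone measure | Best rank-monotone measure |
|---|---|---|
| $e^{o(d)}$, tending to infinity | $0.172$ | $0.172$ |
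| $e^{9d/68+o(d)}$ | $0$ | $0.128$ |
| $e^{Cd}$, any fixed $C>9/68$ | $0$ | positive |

### 4.2 Non-normal Data

When $q=1$, the covariance of $f$ is already a multiple of the identity. Theorem 1 still gives $R^*>0$ for every non-normal $f_0$, so standardizing the data does not remove the obstruction. For rank-monotone measures, it persists at every exponential rate in the following cases.

**Corollary 2.** *Suppose that $f_0$ is not spherical normal and $R$ is finite. A sequence of rank-monotone measures has $\liminf\mathcal E(M)>0$ under any one of these conditions:*

1. *$A$ is not a multiple of the identity.*
2. *$\nabla W(z)$ has a limit as $|z|\to\infty$.*
3. *For each sample, $M$ is a non-decreasing function of $d_1,\dots,d_{\lfloor n/2\rfloor}$ alone.*

*Proof.* In case 3 the relevant $\theta_k$ are non-negative, so the lower bound of Theorem 2 holds with $\Theta_R$ replaced by $\Theta_R\cap[0,\infty)$.

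Suppose that the lower limit of the error is zero. By Proposition 1, $\nabla V=\int\nabla L_\theta\,d\mu$ for a non-zero finite positive measure $\mu$ on the relevant interval. By continuity, this holds at every point. Comparing linear parts in (5) gives
$$\int(A+\theta\,\mathrm{Id})^{-1}d\mu=\mathrm{Id}.$$
The function $s\mapsto\int(s+\theta)^{-1}d\mu$ is strictly decreasing on $[\lambda,\infty)$. Hence $A=\lambda\,\mathrm{Id}$, which settles case 1.

Now $d\mu/(\lambda+\theta)$ is a probability measure. By (5), each component $h$ of $\nabla W$ satisfies
$$h(z)=\int h\,d\Pi_z,\qquad \Pi_z=\int P_{\theta,z}\,\frac{d\mu(\theta)}{\lambda+\theta}.$$
The Markov kernel $\Pi$ has a positive density. So the bounded continuous function $h$ is constant if it attains its supremum or its infimum. In case 2 it attains one of them.

In case 3, (T) gives $\int|y|\,d\Pi_z\le\gamma|z|+C$, where $\gamma=\max\theta/(\lambda+\theta)<1$. From any starting point, the chain therefore lies in a fixed closed ball with probability at least $1/2$ after enough steps. Consequently $\sup h\le\frac12\sup h+\frac12\max_{\rm ball}h$, and the supremum is attained.

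In both cases $\nabla W$ is constant. Then $f_0$ is spherical normal, a contradiction. □

## 5 Conclusions

For the product densities considered here, we have determined how far the naive One-Class algorithm can be improved by changing its measure while keeping it monotone. The error can vanish exactly when $R\ge R^*$, and $R^*$ is zero only in the spherical normal case. The lower bound also covers the Gaussian One-Class SVM, although we do not claim that this method attains it.

The measures used in [9] belong to the smaller rank-monotone class. For non-spherical normal data, the first nearest neighbour distance is optimal in that class, and no finite exponential rate makes its error vanish. Scores that are not monotone in Euclidean distances, such as a fitted Mahalanobis distance, are not subject to these bounds. Dependence between blocks is also outside the present results.
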